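# Can Spurious Correlations Be Removed Without Pooling the Environments?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) showed that an identifiable invariant direction can be hard to find. Their barrier rests on an unproved primitive and is separate from the Gaussian model of their statistical theory. We prove an unconditional barrier inside that model. For every $k\le d/2$, there are well-conditioned Gaussian instances with at most $2d$ environments and a unique $k$-dimensional invariant subspace on which two sites that divide the environments must exchange $\Omega(d^3)$ bits to reach constant accuracy. This holds with unlimited samples, computation and interaction. A one-pass sketch of $O(d^3\log d)$ bits shows that the exponent is exact. Consequently, streaming learners need memory $\times$ passes $=\Omega(d^3)$, and gradient methods for a linear invariant predictor need $\Omega(d^2/\log d)$ full-batch steps at logarithmic precision.

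## 1 Introduction

Invariant learning compares environments to find features whose relation to the label is stable (Arjovsky et al., 2019; Krueger et al., 2021). Zhou et al. (2026) showed that such features can be identifiable and still hard to compute. Their Theorem 3.8 assumes a hard sparse-recovery primitive, and that hardness is already present in a single environment. Their Gaussian theory, in turn, counts only samples. We ask what can be proved, with no hypothesis, about the cost of comparing the environments.

We measure this cost by the information that must move between environments. Ordinary regression needs little: two sites can fit a well-conditioned least-squares model by exchanging a few gradients of length $d$. We show that removing spurious correlations can need $\Omega(d^3)$ bits, even for one invariant direction (Theorem 3.9). Up to a logarithm, the sites can do no better than to send all their covariance matrices.

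The cubic cost is also the worst possible. A sketch with $2d$ matrices preserves the invariant subspace, whatever its dimension (Theorem 4.1). Thus the factor $k(d-k)$, which governs the statistical rates of Zhou et al., does not govern communication.

| Task | Bits between two sites |
|---|---|
| Pooled least squares | $\tilde O(d)$ |
| Checking a proposed invariant direction | $\tilde O(d)$ |
| Recovery under label-induced shifts | $\tilde O(d^2)$ |
| **Recovery in the Gaussian model, any $k\le d/2$** | $\tilde\Theta(d^3)$ |

There are three contributions. First, we prove a cubic two-party lower bound for a planted system of real quadratic inequalities. Second, we embed this system in Gaussian environments whose invariance gap grows quadratically. Third, we give the matching sketch and derive consequences for streaming and gradient methods.

## 2 Problem Formulation

Write $P_V$ for the orthogonal projector onto $V$, and let $\operatorname{dist}(V,V')=\|P_V-P_{V'}\|_F$. The letters $c,C$ denote positive absolute constants, and $d$ is sufficiently large.

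**Definition 2.1 (Regular Gaussian Instance).** Each of $m$ environments has $(X,Y)\sim\mathcal N(0,\Gamma_e)$ on $\mathbb R^d\times\mathbb R$, with $\frac14I\preceq\Gamma_e\preceq2I$. For a $k$-dimensional subspace $V_{\rm inv}$, the law of $(P_{V_{\rm inv}}X,Y)$ is the same in all environments. The law of $X$ is not.

These instances satisfy Definition 2.1 and Assumptions 2.2 and 4.10(i) of Zhou et al.

**Definition 2.2 (Gap and Diversity).** Let
$$\mathcal J(V)=\max_{e\ne e'}D_{\rm KL}\big(\mathbb P_e(P_VX,Y)\,\|\,\mathbb P_{e'}(P_VX,Y)\big).$$
An instance is *$\gamma$-diverse* if $\mathcal J(V)\ge\gamma^2\|P_V-P_{V_{\rm inv}}\|_{\rm op}^2$ for every $k$-dimensional $V$.

Here $\gamma$ is a curvature scale, like $\gamma_0$ in their Assumption 4.10(iii). Their gap $\mathcal I_{\rm gap}$ compares only the conditional laws of $Y$, so $\mathcal I_{\rm gap}\le\mathcal J$. It vanishes on lines that are independent of $Y$, and we therefore bound it on predictive lines.

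**Remark 2.3 (Attainable diversity).** For $k=1$, every instance has $\gamma^2\le C\log(2m)/d$. Indeed, tilt $V_{\rm inv}$ towards a perpendicular unit vector $w$. To first order, the projected covariances change by $2m$ inner products of $w$ with bounded vectors. A random $w$ makes all of them $O(\sqrt{\log(2m)/d})$.

**Definition 2.4 (Learners).** In a *two-site protocol*, every environment is held by at least one site, which knows $\Gamma_e$ exactly. The sites share randomness and exchange bits in any number of rounds, and one of them outputs $\hat V$. A *streaming learner* reads the environments one at a time and keeps at most $S$ bits between them. Computation is unrestricted in both models.

**Goal and metrics.** The lower bounds concern the goal $\operatorname{dist}(\hat V,V_{\rm inv})\le1/4$. A site can generate its own samples, so they hold at every sample size.

## 3 The Communication–Statistical Gap

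We first prove that a quadratic primitive is hard, and then turn it into environments. All proofs are in Appendix B.

### 3.1 An Unconditionally Hard Quadratic Primitive

Let $p$ be a large power of $4$. The secret is drawn from a code defined by real linear equations.

**Lemma 3.1 (Code).** There are an absolute constant $\kappa\in(0,1)$, a nonnegative integer matrix $H$ of size $(p/128)\times p$, and a vector $t$ such that:

1. $H$ has column sums $8$ and row sums $1024$;
2. $\mathcal C=\{u\in\{\pm1\}^p:Hu=t\}$ has at least $2^{0.9p}$ elements;
3. $\|H(z-u)\|\ge\|z-u\|$ whenever $z,u\in\{\pm1\}^p$ differ in at most $\kappa p$ places.

For $\zeta\in\mathbb R^p$, put
$$x(\zeta)=(1,\zeta/\sqrt p)/\sqrt2,\qquad \theta(\zeta)=x(\zeta)x(\zeta)^\top .$$
Sign vectors $u$ have $\|\theta(u)\|_F=1$. Fix a constant $\alpha$, a power of $1/2$, with $11\alpha\le0.01$ and $\alpha\log_2(50/\kappa)\le0.1$. Set
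$$r=\alpha p,\qquad q=2^{-0.6/\alpha},\qquad N=2^{-19}p^2,$$
and define the constant $\sigma$ by $\Pr(|\mathcal N(0,1)|\le\sigma)=q$.

**Construction 3.2 (Planted Quadratic Inequalities).** Draw $u$ uniformly from $\mathcal C$. Given $u$, draw independent $(p+1)\times(p+1)$ standard Gaussian matrices $G_1,\dots,G_{2r}$, each conditioned on $|\langle G_j,\theta(u)\rangle|\le\sigma$. Each site receives $r$ of them.

Let $Q_u$ be the law of one site's input given $u$, and let $Q_0$ be the unconditioned Gaussian law. Then $dQ_u/dQ_0\le q^{-r}=2^{0.6p}$. So neither site has enough information to determine $u$ alone.

**Lemma 3.3 (Spread).** A linear space of matrices of dimension at most $N$ is within Frobenius distance $2^{-11}$ of $\theta(u)$ for at most $2^{0.05p}$ sign vectors $u$.

**Lemma 3.4 (Few Favored Secrets).** If a set $R$ of inputs has $Q_0(R)\ge2^{-0.01pN}$, then fewer than $2^{0.65p}$ sign vectors $u$ satisfy $Q_u(R)>2^{0.03p}Q_0(R)$.

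The cube arises here, as $pN$. Lemma 3.4 still allows a short transcript to single out one secret, and it must, because a guess is cheap to verify. We show that a protocol almost never *reaches* such a transcript. The posterior weight of the true secret would first have to pass through an intermediate range, which Lemma 3.4 excludes.

**Proposition 3.5 (Hardness of the Primitive).** Suppose that a protocol exchanges at most $pN/200$ bits, and that its transcript determines a list of at most $2^{0.75p}$ sign vectors. Then the list contains $u$ with probability at most $2^{-0.02p}$.

### 3.2 Embedding into Gaussian Environments

**Lemma 3.6 (Typical Inputs).** With probability at least $1/2$, both of the following hold:

- **(G1)** $\|\sum_js_jG_j\|_{\rm op}\le C\sqrt p$ for all unit $s\in\mathbb R^{2r}$.
- **(G2)** $\|(\langle G_j,\theta(z)\rangle)_{j}\|>2\sigma\sqrt{2r}$ for every sign vector $z$ that differs from $u$ in more than $\kappa p$ places.

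Invariance requires exact equations, so we give each inequality a slack coordinate.

**Construction 3.7 (Hard Gaussian Family).** Let $k\le d/2$ and $d'=d-k+1$. Let $p$ be the largest power of $4$ with $2p\le d'-1$, so that $p\ge d/16$. Put $h=d'-1-p$.

Draw from Construction 3.2, conditioned on (G1) and (G2). Round the entries of $G_j$ to the nearest multiples of $p^{-2}$ to get $\tilde G_j$, and let $\tilde G_j=0$ for $2r<j\le h$. Define
$$g(\zeta)=\big(\langle\tilde G_j,\theta(\zeta)\rangle\big)_{j\le h},\qquad T=\|g(u)\|^2,\qquad a^*=\big(1,\ u/\sqrt p,\ g(u)/\sqrt p\big).$$
Let $W$ be a $p\times p$ Hadamard matrix whose first row is all ones. For $a=(a_0,a',a'')\in\mathbb R\times\mathbb R^p\times\mathbb R^h$, let $\rho(a)$ list the following quadratic forms:
$$
\begin{aligned}
&\text{(F1)}&&\textstyle\sum_iW_{li}\big((a_i')^2-a_0^2/p\big),&&l\le p;\\
&\text{(F2)}&&a_0\big(Ha'-a_0t/\sqrt p\big)_l,&&l\le p/128;\\
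&\text{(F3)}&&(a_0,a')^\top\tilde G_j(a_0,a')/(2\sqrt p)-a_0a_j'',&&j\le h;\\
&\text{(F4)}&&\|a''\|^2-Ta_0^2/p.
\end{aligned}
$$
Let $M_e$ be their symmetric matrices, padded with zeros to size $d\times d$, and add $M_0=0$. An absolute constant $K$ bounds every $\|M_e\|_{\rm op}$ (Appendix B.6). Environment $e$ has
$$\operatorname{Cov}_e(X)=I+\frac{M_e}{4K},\qquad \operatorname{Cov}_e(X,Y)=(\tfrac12,0,\dots,0)^\top,\qquad \operatorname{Var}_e(Y)=1 .$$
Set $V_{\rm inv}=\operatorname{span}(a^*)\oplus\mathbb R^{k-1}$.

Call the environments from (F3) with $j\le2r$ *private*. Each site holds $r$ of them, under any fixed split. Both sites hold all the others.

**Lemma 3.8 (Global Error Bound).** We have $\rho(a^*)=0$. For every $a\in\mathbb R^{d'}$,
$$\|\rho(a)\|\ge c\,\|a\|\,\|a-P_{\operatorname{span}(a^*)}a\| .$$

### 3.3 Identifiability vs. Communication

**Theorem 3.9 (Cubic Barrier).** For every $1\le k\le d/2$, Construction 3.7 is a distribution on regular Gaussian instances with $m\le2d$, and the following hold.

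**(a)** Every instance is $(c/\sqrt d)$-diverse, and $P_{V_{\rm inv}}X$ explains at least $1/12$ of the variance of $Y$. If $k=1$, the line $V$ spanned by a unit vector $v$ also satisfies
$$\mathcal I_{\rm gap}(V)\ge\frac cd\operatorname{Cov}(v^\top X,Y)^2\operatorname{dist}(V,V_{\rm inv})^2 .$$

**(b)** A two-site protocol with at most $cd^3$ bits achieves $\operatorname{dist}(\hat V,V_{\rm inv})\le1/4$ with probability at most $2^{-cd}$.

**(c)** Part (b) also holds for a family with $2^{O(d)}$ environments and the dimension-free separation $\mathcal J(V)\ge c\|P_V-P_{V_{\rm inv}}\|_{\rm op}^4$.

For $k=1$, the diversity in (a) is within a logarithm of the ceiling in Remark 2.3. Part (c) shows that constant separation does not remove the barrier either.

**Corollary 3.10 (Memory and Training Steps).** Consider learners that succeed with constant probability on Construction 3.7.

1. A streaming learner with $S$ bits and $L$ passes has $SL=\Omega(d^3)$. This holds even if the order is drawn uniformly at random before the first pass.
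2. Suppose that a learner adaptively chooses functions $F$, whose values are $D$ fixed-point numbers of $O(\log d)$ bits, and observes $\sum_eF(e,\Gamma_e)$. Then it needs $\Omega(d^3/(D\log d))$ queries.

A full-batch gradient of IRMv1 or V-REx for a linear predictor is obtained from such a query with $D=O(d)$. At this precision, every method built on these gradients needs $\Omega(d^2/\log d)$ steps, whatever it stores or computes between them. On the same instances, gradient descent solves pooled least squares to error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

## 4 Tractability with a Cubic Budget

**Theorem 4.1 (Matching Sketch).** Let $\gamma,\varepsilon\in(0,1]$, and let $k$ be arbitrary. A one-pass streaming learner with
$$O\!\Big(d^3\log\frac{dm}{\gamma\varepsilon}\Big)$$
bits achieves $\operatorname{dist}(\hat V,V_{\rm inv})\le\varepsilon$ on every $\gamma$-diverse regular instance, with probability at least $1-2^{-d}$. It needs the matrices $\Gamma_e$ only to an accuracy that $\operatorname{poly}(d,m,1/\gamma,1/\varepsilon)$ samples provide.

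Sending the memory state gives a one-message protocol. Take $m\le2d$, $\gamma=c/\sqrt d$ and any $k\le d/2$. Then both the two-site communication and the one-pass memory lie between $cd^3$ and $Cd^3\log d$.

**Remark 4.2 (Label-induced shifts are cheaper).** In the full-rank model of Proposition 4.4 of Zhou et al., $V_{\rm inv}$ is the orthogonal complement of the differences of the vectors $c_e=\operatorname{Cov}_e(X,Y)$. It is therefore determined by $\sum_ec_e$ and $\sum_ec_ec_e^\top$, which contain $O(d^2)$ numbers. By Theorem 3.9, no summary of $\tilde O(d^2)$ bits works throughout their Gaussian model.

**Related Work.** Earlier barriers for invariant learning either count environments or rely on complexity assumptions. Our methods come from communication complexity and memory-bounded learning. Appendix A gives the comparison and credits the ideas we use.

## 5 Conclusion

In the Gaussian model, comparing environments has an unconditional cost of $\tilde\Theta(d^3)$ bits for every $k\le d/2$. This cost persists under exact identifiability, bounded condition number and unlimited data.

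**Limitations.** The lower bound concerns a constructed family. It is a bound on communication and memory, and does not imply superpolynomial running time. A logarithmic factor remains open, as does the exact order when $d-k=o(d)$.

## Appendix A: Additional Related Work and Positioning

**Invariant learning.** Gu et al. (2025) prove NP-hardness of finding an invariant set of coordinates. Like the barrier of Zhou et al., this rules out efficient algorithms only under an unproved assumption. Rosenfeld et al. (2021) bound the number of environments that IRM needs. The algorithm of Chen et al. (2021) reads small batches of environments and keeps only a projection between batches. It succeeds in their structured model, and Corollary 3.10 shows that no such scheme covers all regular Gaussian instances.

**Communication and memory.** Quadratic lower bounds are known for detecting correlations, linear prediction and linear systems (Dagan and Shamir, 2018; Dagan et al., 2019; Vempala et al., 2020). Dudeja and Hsu (2024) bound the product of samples, passes and memory for tensor problems, using many parties that each hold little signal.

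The closest cubic bound is that of Garg et al. (2018), for learning from random quadratic equations over $\mathbb F_2$ in one pass. Lyu et al. (2023) extend that framework to constantly many passes. Those results allow exponentially many equations. Ours has linearly many, but it concerns real inequalities at constant precision and two parties with unlimited interaction. We know of no earlier superquadratic communication or memory bound for invariant learning.

**Borrowed ideas.** Viewing Gaussian invariance as a system of quadrics is due to Király et al. (2012). Finding many nearly independent directions in a large set is a method from Gap-Hamming lower bounds (Chakrabarti and Regev, 2012; Sherstov, 2012). Following the true secret along a computation path and discarding rare transitions is in the spirit of Raz (2017). Lemma 3.1 is the unique-neighbor argument of Sipser and Spielman (1996). Theorem 4.1 is a quantitative form of Kronecker's observation that a variety in $d$ variables can be cut out by $d+1$ equations.

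## Appendix B: Complete Proofs

### B.1 Proof of Lemma 3.1

Take a random bipartite multigraph from the configuration model, with $p$ left vertices of degree $8$ and $p/128$ right vertices of degree $1024$. Expose the edges of a set of $w\le p/2$ left vertices one at a time. Each edge hits an already seen neighbor with probability at most $2048w/p$. Hence the probability that some set of size $w\le\kappa p$ has fewer than $5w$ neighbors is at most
$$\sum_{1\le w\le\kappa p}(ep/w)^w\,2^{8w}(2048w/p)^{3w}\le\sum_{w\ge1}(C\kappa^2)^w<1$$
for small $\kappa$. Let $H$ be the biadjacency matrix of a graph with no such set.

A set with $8w$ edges and at least $5w$ neighbors has at least $2w$ neighbors that receive exactly one edge. If $z$ and $u$ differ on that set, then $\|H(z-u)\|^2\ge8w\ge\|z-u\|^2$.

Finally, $Hu$ takes at most $1025^{p/128}\le2^{0.1p}$ values. Let $t$ be the most frequent one. ∎

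### B.2 Proof of Lemma 3.3

Suppose that more than $2^{0.05p}$ sign vectors are close to a space $E$. Put $\ell=p/256$, so that $\sum_{i<\ell}\binom pi\le2^{0.04p}$. By the Sauer–Shelah lemma (Sauer, 1972), a family larger than this sum realizes all sign patterns on some set $I$ of $\ell$ coordinates.

Project matrices onto the entries $(i,j)$ with $i<j$ in $I$, and let $E'$ be the image of $E$. For every $w\in\{\pm1\}^I$, the vector $(w_iw_j/(2p))_{i<j}$ is then within $2^{-11}$ of $E'$.

For uniform $w$, the products $w_iw_j$ are orthonormal random variables. The mean squared distance to $E'$ is therefore
$$\frac{\binom\ell2-\dim E'}{4p^2}\ge\frac{2^{-18}-2^{-19}}4=2^{-21}>2^{-22},$$
a contradiction. ∎

### B.3 Proof of Lemma 3.4

Let $U$ be any set of at least $2^{0.65p}$ sign vectors, and put
$$f=\frac1{|U|}\sum_{u\in U}\frac{dQ_u}{dQ_0}.$$
Draw $u_1,\dots,u_N$ independently and uniformly from $U$. With $G$ a single standard Gaussian matrix,
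$$\mathbb E_{Q_0}f^N=\mathbb E_{u_1,\dots,u_N}\Big[q^{-N}\Pr_G\big(|\langle G,\theta(u_i)\rangle|\le\sigma\text{ for all }i\big)\Big]^r .$$

Let $s_i\le1$ be the distance from $\theta(u_i)$ to the span of its predecessors. Given the earlier inner products, $\langle G,\theta(u_i)\rangle$ is Gaussian with standard deviation $s_i$. It lies in $[-\sigma,\sigma]$ with probability at most $\min(1,q/s_i)$. This is because centering maximizes that probability, and $x\mapsto\Pr(|\mathcal N(0,1)|\le x)$ is concave. Thus
$$\mathbb E_{Q_0}f^N\le\mathbb E\prod_{i=1}^N\min(q^{-r},s_i^{-r}).$$

By Lemma 3.3, the conditional mean of factor $i$ given $u_1,\dots,u_{i-1}$ is at most
$$2^{11r}+2^{0.6p}\cdot\frac{2^{0.05p}}{|U|}\le2^{0.01p}+1 .$$
So $\|f\|_{L^N(Q_0)}\le2^{0.01p}+1$. Hölder's inequality now gives
$$\frac1{|U|}\sum_{u\in U}Q_u(R)\le Q_0(R)^{1-1/N}\|f\|_{L^N(Q_0)}\le2^{0.03p}Q_0(R).$$
Hence $U$ cannot consist only of vectors with $Q_u(R)>2^{0.03p}Q_0(R)$. ∎

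### B.4 Proof of Proposition 3.5

By averaging, fix the randomness. The protocol is a binary tree of depth at most $B=pN/200$. The inputs that reach a node $\nu$ form a rectangle $R_\nu\times R_\nu'$. Write $Q_u(\nu)=Q_u(R_\nu)Q_u(R_\nu')$, define $Q_0(\nu)$ likewise, and put
$$\bar Q(\nu)=\frac1{|\mathcal C|}\sum_{u\in\mathcal C}Q_u(\nu),\qquad\Lambda(u,\nu)=\frac{Q_u(\nu)}{\bar Q(\nu)}.$$
Then
$$\Pr(\text{the secret is }u\text{ and }\nu\text{ is visited})=\Lambda(u,\nu)\,\bar Q(\nu)/|\mathcal C|.\tag{1}$$

Call $\nu$ *large* if $\bar Q(\nu)\ge2^{-B-p}$. A large node has
$$Q_0(\nu)\ge2^{-1.2p}\bar Q(\nu)\ge2^{-0.01pN},$$
so Lemma 3.4 applies to both sides of its rectangle. This gives a set $U_\nu$ of at most $2^{0.65p+1}$ vectors such that
$$Q_u(\nu)\le2^{0.06p}Q_0(\nu)\qquad\text{for }u\notin U_\nu.\tag{2}$$

We discard four events. In the last three we sum over depths, using that nodes of equal depth have disjoint rectangles.

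1. *A visited node is not large.* There are at most $2^{B+1}$ nodes, so the probability is at most $2^{1-p}$.
2. *A visited node has $\bar Q(\nu)<2^{-0.03p}Q_0(\nu)$.* The probability is at most $(B+1)2^{-0.03p}$.
3. *A step $\nu\to\nu'$ has $\bar Q(\nu')<2^{-0.03p}\bar Q(\nu)$.* The probability is at most $2B\,2^{-0.03p}$.
4. *A visited large node has $u\in U_\nu$ and $\Lambda(u,\nu)\le2^{0.12p}$.* By (1), the probability is at most $(B+1)2^{1+(0.65+0.12-0.9)p}$.

Suppose that none of these occurs. We claim that $\Lambda(u,\nu)\le2^{0.09p}$ along the whole path. At the root, $\Lambda=1$. If the claim holds at $\nu$, then excluding event 3 gives, at the next node,
$$\Lambda(u,\nu')\le\frac{Q_u(\nu)}{\bar Q(\nu')}\le2^{0.12p}.$$
Excluding events 1 and 4 then gives $u\notin U_{\nu'}$. By (2) and the exclusion of event 2,
$$Q_u(\nu')\le2^{0.06p}Q_0(\nu')\le2^{0.09p}\bar Q(\nu'),$$
which proves the claim.

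By (1), the probability that the final list contains $u$ while $\Lambda\le2^{0.09p}$ is at most $2^{(0.75+0.09-0.9)p}$. The total probability of success is $O(p^3)\,2^{-0.03p}\le2^{-0.02p}$. ∎

### B.5 Proof of Lemma 3.6

**(G1).** The supremum in (G1) is at most twice the maximum of $\sum_js_j\,a^\top G_jb$ over $1/6$-nets of the three unit spheres. There are $e^{O(p)}$ triples, and each gives a standard normal variable under the unconditioned law. For large $C$, (G1) therefore fails with probability at most $2^{-2p}$ under that law. Conditioning multiplies this by at most $2^{1.2p}$.

**(G2).** If $z$ and $u$ differ in $w>\kappa p$ places, then $\langle\theta(z),\theta(u)\rangle=(1-w/p)^2\le1-\kappa$. So the part of $\theta(z)$ orthogonal to $\theta(u)$ has squared norm at least $\kappa$. The conditioning does not affect $G_j$ in that direction. Hence the variables $\langle G_j,\theta(z)\rangle$ are independent given $u$, with densities at most $(2\pi\kappa)^{-1/2}$.

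The ball of radius $2\sigma\sqrt{2r}$ in $\mathbb R^{2r}$ has volume at most $(8\pi e\sigma^2)^r$. Since $\sigma\le1$, we have $q\ge0.48\sigma$. The probability of landing in this ball is at most
$$(4e\sigma^2/\kappa)^r\le(50/\kappa)^rq^{2r}\le2^{-1.1p}.$$
A union bound over the $2^p$ choices of $z$ finishes the proof. ∎

### B.6 Proof of Lemma 3.8

**Effect of rounding.** We have $\|\tilde G_j-G_j\|_F\le1/p$, so (G1) persists with a larger constant. For large $p$,
$$\sqrt T\le1.1\sigma\sqrt{2r}\le\sqrt p,\qquad\|g(z)\|\ge1.9\sigma\sqrt{2r}\ \text{ for }z\text{ as in (G2)}.\tag{3}$$
The forms (F1) and (F4) have operator norm at most $1$. The row sums of $H$ bound (F2), and (G1) bounds (F3). This gives the constant $K$. Property (G1) also gives
$$\|g(\zeta)-g(\zeta')\|\le C\|\zeta-\zeta'\|\qquad\text{for }\|\zeta\|,\|\zeta'\|\le2\sqrt p.\tag{4}$$

**The error bound.** Substitution shows that $\rho(a^*)=0$. By homogeneity, let $\|a\|=1$ and put $\omega=\|\rho(a)\|$. We may assume that $\omega$ is below a small absolute constant, since the claim is otherwise immediate.

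The first form in (F1) gives $\|a'\|^2\le a_0^2+\omega$, and (F4) gives $\|a''\|^2\le a_0^2+\omega$. Hence $a_0^2\ge1/4$. Write $a=a_0(1,\zeta/\sqrt p,y/\sqrt p)$, so that $\|\zeta\|\le2\sqrt p$, and let $z=\operatorname{sign}\zeta$.

Use $W^\top W=pI$ and $|\zeta_i-z_i|\le|\zeta_i^2-1|$. The four families of forms then give
$$\|\zeta-z\|,\ \ \|H\zeta-t\|,\ \ \|g(\zeta)-y\|\ \le\ 4\omega\sqrt p,\qquad\|y\|^2\le T+4\omega p.\tag{5}$$
By (3), (4) and (5),
$$\|g(z)\|\le\sqrt T+C\sqrt{\omega p}<1.9\sigma\sqrt{2r}$$
for small $\omega$, because $\sigma$ and $r/p$ are constants. So $z$ differs from $u$ in at most $\kappa p$ places.

Lemma 3.1 and $\|H\|_{\rm op}\le\sqrt{8\cdot1024}$ now give
$$\|z-u\|\le\|Hz-t\|\le C\omega\sqrt p .$$
Thus $\|\zeta-u\|\le C\omega\sqrt p$, and (4) and (5) give $\|y-g(u)\|\le C\omega\sqrt p$. Therefore $\|a-a_0a^*\|\le C\omega$. ∎

### B.7 Proof of Theorem 3.9

**Validity.** The joint covariance in environment $0$ has spectrum in $[1/2,3/2]$, and the others differ from it by at most $1/4$ in operator norm. Each $M_e$ vanishes as a quadratic form on $V_{\rm inv}$, so the law of $(P_{V_{\rm inv}}X,Y)$ is invariant. The law of $X$ varies. There are $d'+1+p/128\le2d$ environments. The explained variance is $1/(4\|a^*\|^2)\ge1/12$, since $\|a^*\|^2=2+T/p\le3$.

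**Part (a).** Let $P^\perp=I-P_{V_{\rm inv}}$ and $s=\|P_V-P_{V_{\rm inv}}\|_{\rm op}$. There is a unit $b\in V$ with $\|P^\perp b\|=s$. Counting dimensions gives a unit $v\in V\cap\mathbb R^{d'}$.

Take $a=v$ if $\|P^\perp v\|\ge s/4$, and $a=v+b/2$ otherwise. In both cases $\|a\|\le3/2$ and $\|P^\perp a\|\ge s/4$. The first $d'$ coordinates of $a$ have norm at least $1/2$. Applying Lemma 3.8 to them shows that some environment has $(a^\top M_ea)^2\ge cs^2/d$.

The variances of $a^\top X$ in environments $e$ and $0$ have ratio
$$\tau=1+\frac{a^\top M_ea}{4K\|a\|^2}\in[3/4,5/4].$$
By data processing, $\mathcal J(V)\ge(\tau-1-\ln\tau)/2\ge cs^2/d$.

For $k=1$ we have $a=v$. The slopes of $Y$ on $v^\top X$ in the two environments are $v_0/(2\tau)$ and $v_0/2$, and the residual variances are at most $1$. Hence $\mathcal I_{\rm gap}(V)\ge cv_0^2(\tau-1)^2$. This is the stated bound, because $\operatorname{Cov}(v^\top X,Y)=v_0/2$.

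**Part (b).** Let the protocol succeed with probability $\pi$. We use it to solve the primitive.

The entries of $\theta(u)$ are multiples of $1/(2p)$. So $T$ is a multiple of $1/(4p^6)$ in $[0,p]$ and has at most $5p^7$ possible values. Given inputs from Construction 3.2, the sites guess $T$ with shared randomness. Each site can then build its environments without communication. They run the protocol, behaving arbitrarily within the bit budget if the resulting instance is invalid. With probability at least $\pi/(10p^7)$, the input is typical, the guess is right and the protocol succeeds.

The site holding $\hat V$ picks a unit $\hat v\in\hat V\cap\mathbb R^{d'}$ and announces the $p$ signs of its middle block. On success, the angle $\phi$ between $\operatorname{span}(\hat v)$ and $\operatorname{span}(a^*)$ satisfies $\sqrt2\sin\phi\le1/4$. So one of $\pm\hat v$ is within $1/4$ of $a^*/\|a^*\|$. Each middle coordinate of the latter has square at least $1/(3p)$. Up to a global sign, at most $3p/16$ of the announced signs are therefore wrong.

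The two corresponding Hamming balls contain at most $2\cdot2^{0.7p}$ vectors. For small $c$ we have $cd^3+p\le pN/200$. Proposition 3.5 gives $\pi\le10p^72^{-0.02p}\le2^{-cd}$.

**Part (c).** In (F1), use all sign vectors in place of the rows of $W$. Divide (F2) and (F3) into three groups: the public forms and each site's private forms. Replace each group by its linear combinations with coefficients in a $1/2$-net of the unit sphere. Keep (F4).

The operator norms remain bounded, by (G1), $\|H\|_{\rm op}\le C$ and $\|t\|\le C\sqrt p$. Each site can still build its environments alone, so the proof of (b) is unchanged.

Let $\omega$ now be the largest absolute value of these forms at a unit vector $a$. Each original group has Euclidean norm at most $2\omega$. For small $\omega$ we again have $a_0^2\ge1/4$, and
$$a_0^2\|\zeta-z\|^2/p\le\sum_i\big|(a_i')^2-a_0^2/p\big|\le\omega .$$
So (5) holds with $C\sqrt\omega$ in place of $\omega$, and B.6 gives $\|a-a_0a^*\|\le C\sqrt\omega$. For the vector $a$ chosen in part (a), some form thus has absolute value at least $cs^2$. Hence $\mathcal J(V)\ge cs^4$. ∎

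### B.8 Proof of Corollary 3.10

For the first claim, fix the order and cut the stream after its $r$-th private environment. The $G_j$ are exchangeable, so Theorem 3.9(b) applies to this split. The sites simulate each pass with two messages of $S$ bits. Averaging over the order proves the claim.

For the second claim, both sites run the learner. They answer each query by exchanging their partial sums, counting each public environment once. This costs $O(D\log d)$ bits per query. ∎

### B.9 Proof of Theorem 4.1

For a symmetric $(d+1)\times(d+1)$ matrix $A$ and a unit $v\in\mathbb R^d$, compress $A$ to the two vectors $(v,0)$ and $(0,1)$. Let $|A|_v$ be the largest absolute entry of the resulting $2\times2$ matrix. Put $\beta=c\gamma\varepsilon/d$, and call $v$ *bad* if $|\Gamma_e-\Gamma_1|_v\ge\beta$ for some $e$.

**Far subspaces contain bad vectors.** The divergence between centered Gaussians with spectra in $[1/4,2]$ is at most $C$ times the squared Frobenius distance between their covariances. So a subspace $V$ without bad vectors has $\mathcal J(V)\le Ck\beta^2$. If $\operatorname{dist}(V,V_{\rm inv})\ge\varepsilon$, then $\mathcal J(V)\ge\gamma^2\varepsilon^2/(2k)$. For small $c$, such a $V$ must contain a bad vector.

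**The sketch.** With independent $\xi_{le}$ uniform on $[-1,1]$, accumulate
$$A_l=\sum_e\xi_{le}(\Gamma_e-\Gamma_1),\qquad l=1,\dots,2d .$$
Put $s=\beta^2/(48m)$. For a fixed bad $v$, one entry of the compression of $A_l$ has density at most $1/(2\beta)$. Therefore
$$\Pr\big(\max_l|A_l|_v\le s\big)\le(s/\beta)^{2d}.$$

The bad set has an $s/(8m)$-net, made of bad vectors, of size at most $(24m/s)^d$. The union bound over this net is $(24ms/\beta^2)^d=2^{-d}$. The map $v\mapsto|A_l|_v$ is $4m$-Lipschitz. Hence, with probability at least $1-2^{-d}$, every bad $v$ has $\max_l|A_l|_v\ge s/2$.

**Decoding.** Store approximations $\hat A_l$ with operator-norm error at most $s/8$. Output any $k$-dimensional $V$ such that $|\hat A_l|_v\le s/4$ for all $l$ and all unit $v\in V$. The subspace $V_{\rm inv}$ qualifies, and no subspace containing a bad vector does.

Storing $\Gamma_1$ and the running sums takes $O(d^3)$ numbers of $O(\log(dm/(\gamma\varepsilon)))$ bits each. Estimates of the $\Gamma_e$ with operator-norm error $s/(32m)$ contribute at most $s/16$ to the error in $\hat A_l$. Empirical covariances reach this accuracy with high probability from polynomially many samples. ∎
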